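\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{question}{Question}

\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\upsets}{\mathrm{ss}}
\newcommand{\qo}{\mathrm{qo}}
\newcommand{\ot}{\mathrm{o.t.}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\smyth}{\mathrel{\le^\forall_\exists}}
\newcommand{\hoare}{\mathrel{\le^\exists_\forall}}
\newcommand{\wqo}{\textsc{wqo}}
\newcommand{\bqo}{\textsc{bqo}}
\newcommand{\fess}{\textsc{fess}}
\newcommand{\bess}{\textsc{bess}}

\title[Monotone well quasi-orderings and better elasticity]{Monotone well quasi-orderings of binary words and better elasticity of regular languages}
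\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Akama proved that the $\omega$-closure $L\mapsto L^\omega$ preserves the set systems whose associated quasi-ordering is a better quasi-ordering (BQO). His proof turns an $\alpha\cdot\omega^2$-WQO into an $\alpha$-WQO, for every countable infinite indecomposable ordinal $\alpha$. We show that this loss is exact for every such $\alpha$, even for lattices of regular languages over two letters that are closed under quotients. One such lattice has finite elasticity, while its $\omega$-closure does not. The examples come from a study of the well quasi-orderings (WQOs) of $\{a,b\}^*$ that are monotone, that is, compatible with concatenation. For every countable ordinal $\gamma\ge2$, we construct one that is a $\beta$-WQO exactly when $\beta<\omega^\gamma$. We also prove that every countable well partially ordered semigroup embeds in a two-generated well partially ordered monoid. Hence every countable WQO occurs inside some monotone WQO of $\{a,b\}^*$, and the maximal order types of these orderings have no countable bound.
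\end{abstract}

\maketitle

\section{Introduction}

A quasi-ordering is a \emph{well quasi-ordering} (\wqo) if every infinite sequence $x_0,x_1,\ldots$ has terms $x_i\le x_j$ with $i<j$. A quasi-ordering of words is \emph{monotone} if $u\le v$ implies $xuy\le xvy$ for all words $x,y$. The two notions together characterize regularity.

\begin{proposition}[\cite{EHR}]\label{prop:ehr}
A language over a finite alphabet is regular if and only if it is upper-closed with respect to some monotone \wqo.
\end{proposition}

In computational learning theory, \wqo s are a source of learnable classes of languages. A \emph{set system} is a family $\LL$ of subsets of a set. It is a \emph{finitely elastic set system} (\fess) if there are no infinite sequences $t_0,t_1,\ldots$ and $L_1,L_2,\ldots\in\LL$ with $\{t_0,\ldots,t_{j-1}\}\subseteq L_j\not\ni t_j$ for all $j\ge1$. Akama~\cite{Ak1,Ak2} related set systems to \wqo s and to Nash-Williams' \emph{better quasi-orderings} (\bqo s) in the following way.

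\medskip
(i) A quasi-ordering $Q$ gives the set system $\upsets(Q)$ of its upper-closed sets. A set system $\LL$ gives a quasi-ordering $\qo(\LL)$ of $\bigcup\LL$, in which $x$ is below $y$ if every member containing $x$ contains $y$. We have $\qo(\upsets(Q))=Q$. Every \fess\ has an ordinal \emph{order type} $\dim\LL$. The system $\upsets(Q)$ is an \fess\ exactly when $Q$ is a \wqo, and then $\dim\upsets(Q)$ is the maximal order type~\cite{JP} of $Q$.

\medskip
(ii) A \emph{better elastic set system} (\bess) is a set system $\LL$ for which $\qo(\LL)$ is a \bqo. This property is preserved by every \emph{deformation}, that is, by every inclusion-preserving map~\cite[Theorem~2]{Ak2}. In particular~\cite[Corollary~2]{Ak2}, it passes from a class $\LL$ of languages to the $\omega$-closure
\[
\Omega(\LL):=\{L^\omega\;;\;L\in\LL\},\qquad
L^\omega:=\{u_1u_2u_3\cdots\;;\;u_i\in L\}.
\]

\medskip
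(iii) The proof of (ii) is quantitative. It uses the $\alpha$-\wqo s, which interpolate between \wqo s and \bqo s (see Section~\ref{sec:prelim}).

\begin{proposition}[{\cite[Lemma~5]{Ak2}}]\label{prop:akama}
Let $\alpha$ be a countable infinite indecomposable ordinal, and let $\LL'$ be the image of $\LL$ under a deformation. If $\qo(\LL)$ is an $\alpha\cdot\omega^2$-\wqo, then $\qo(\LL')$ is an $\alpha$-\wqo.
\end{proposition}

We ask how far these results can be improved for the language classes of Proposition~\ref{prop:ehr}. Throughout, $\Sigma=\{a,b\}$. If $\le$ is a monotone \wqo\ of $\Sigma^*$, then $\upsets(\le)$ is an \fess\ of regular languages, closed under unions, intersections and the quotients $L\mapsto\{w\;;\;uwv\in L\}$. One may hope that so much structure makes better elasticity automatic. It does when $\le$ contains the subword ordering, which is a \bqo~\cite{NW68} of maximal order type $\omega^\omega$~\cite{JP}. We prove that it does not in general.

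First, every countable well partially ordered semigroup embeds in a well partially ordered monoid with two generators (Theorem~\ref{thm:embed}). So monotonicity excludes no countable \wqo\ as a subordering, and puts no countable bound on $\dim\upsets(\le)$.

Second, for every countable $\gamma\ge2$, some monotone quasi-ordering of $\Sigma^*$ is a $\beta$-\wqo\ exactly for $\beta<\omega^\gamma$ (Theorem~\ref{thm:hier}). This needs a separate construction, because the first one only guarantees a \wqo.

Third, the ordinal $\alpha\cdot\omega^2$ of Proposition~\ref{prop:akama} cannot be lowered for any $\alpha$, even when $\LL=\upsets(\le)$ for a monotone \wqo\ of $\Sigma^*$ and the deformation is the $\omega$-closure. Moreover, $\Omega(\LL)$ need not be an \fess\ for such $\LL$ (Theorem~\ref{thm:omega}).

For quasi-orderings with no algebraic structure, Rado~\cite{Rado} gave the standard \wqo\ that is not a \bqo, and the hierarchy of $\alpha$-\wqo s is known to be strict at the indecomposable ordinals; see Pouzet~\cite{Pouzet} and Marcone~\cite{Ma94}. Marcone~\cite{Ma01} also determined the exact loss for one powerset operation, and we use his theorem. What we add is that these phenomena occur for orderings of \emph{all} binary words that are compatible with concatenation. Theorem~\ref{thm:embed} is a \wqo\ version of Evans' theorem~\cite{Evans} that every countable semigroup embeds in a two-generated one.

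Monotone \wqo s have been constructed from derivation relations~\cite{EHR,BEH}, from finite ordered semigroups~\cite{Kunc,KK} and from finite monoids~\cite{Ze}. Ogawa~\cite{Og} used them to characterize regular $\omega$-languages. Selivanov~\cite[Sect.~8.2]{Se} asks for more examples, or for a characterization of a wide class of them. Our results show what a characterization of all of them would have to accommodate. We know of no earlier monotone \wqo\ over a finite alphabet that was shown not to be a \bqo.

Section~\ref{sec:prelim} recalls barriers and powerset orderings, and gives a lemma that reduces the number of generators of an ordered monoid. Sections~\ref{sec:embed}, \ref{sec:hier} and~\ref{sec:omega} prove the three theorems in turn.

\section{Better quasi-orderings and ordered monoids}\label{sec:prelim}

\subsection{Barriers and powerset orderings}

We identify a subset of $\omega$ with its increasing enumeration. We write $[A]^\omega$ for the set of infinite subsets of $A$, and put $X^-:=X\setminus\{\min X\}$.

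\begin{definition}
A set $B$ of finite subsets of $\omega$ is a \emph{barrier} if its \emph{base} $A=\bigcup B$ is infinite, every $X\in[A]^\omega$ has a prefix in $B$, and no member of $B$ is a proper subset of another. The lexicographic ordering well-orders $B$, and $\ot(B)$ denotes its order type.

For a function $f$ on $B$ and $X\in[A]^\omega$, let $f(X)$ be the value of $f$ at the prefix of $X$ in $B$. A function $f$ from $B$ to a quasi-ordering $Q$ is \emph{bad} if $f(X)\not\le f(X^-)$ for all $X\in[A]^\omega$. For a countable ordinal $\beta$, we call $Q$ a \emph{$\beta$-\wqo} if there is no bad $f:B\to Q$ with $\ot(B)\le\beta$. We call $Q$ a \bqo\ if it is a $\beta$-\wqo\ for all countable $\beta$.
\end{definition}

This is the definition of \cite{Ma01,Ak2}: the pairs written $s\triangleleft t$ there are the pairs of prefixes of some $X$ and $X^-$. The $\omega$-\wqo s are the \wqo s. The \emph{indecomposable} ordinals are the powers of $\omega$.

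A map $g$ is \emph{order-preserving} if $x\le y$ implies $g(x)\le g(y)$, and \emph{order-reflecting} if the converse holds. We use the following standard fact freely. Its part on unions and products follows from Nash-Williams' partition theorem for barriers~\cite{NW65}.

\begin{fact}\label{fact:closure}
Finite quasi-orderings and $(\omega,\le)$ are \bqo s. Finite disjoint unions and finite products of $\beta$-\wqo s are $\beta$-\wqo s. A quasi-ordering with an order-reflecting map to a $\beta$-\wqo\ is a $\beta$-\wqo.
\end{fact}

For subsets $F,G$ of a quasi-ordering, put
\[
F\smyth G:\iff\forall y\in G\,\exists x\in F.\ x\le y,\qquad
F\hoare G:\iff\forall x\in F\,\exists y\in G.\ x\le y.
\]

\begin{proposition}[\cite{Ma01}]\label{prop:marcone}
Let $\alpha$ be a countable infinite indecomposable ordinal. Each of $(P(Q),\hoare)$, $(P(Q),\smyth)$ and $([Q]^{<\omega},\smyth)$ is an $\alpha$-\wqo\ if and only if $Q$ is an $\alpha\cdot\omega$-\wqo. Here $P(Q)$ is the powerset and $[Q]^{<\omega}$ is the set of finite subsets.
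\end{proposition}

\subsection{Reducing the number of generators}

An \emph{ordered} semigroup or monoid is one with a quasi-ordering such that $x\le y$ implies $tx\le ty$ and $xt\le yt$. An \emph{embedding} is an injective map that preserves products, and that both preserves and reflects the order. It need not preserve the identity. For an ordered semigroup $S$, let $S^1$ be $S$ with a new identity, comparable only with itself.

If an ordered monoid $N$ has two generators, there is a surjective homomorphism $\theta:\Sigma^*\to N$. The relation $\theta(u)\le\theta(v)$ is then a monotone quasi-ordering of $\Sigma^*$, which we call the \emph{pullback} of $N$. It is a $\beta$-\wqo\ exactly when $N$ is. Any right inverse of $\theta$ preserves and reflects the order.

\begin{lemma}\label{lem:gen}
Let $M$ and $S$ be ordered monoids, with $M$ finitely generated. Let $\varphi_1,\ldots,\varphi_k:M\to S$ be order-preserving maps, not necessarily homomorphisms, whose images together generate $S$. Then there is a two-generated ordered monoid $N$ such that
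\begin{enumerate}
\item $S$ embeds in $N$;
\item there is an order-preserving surjection $N\to S$; and
\item for every $\beta$, if $M$ and $S$ are $\beta$-\wqo s, then so is $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M$ have $r$ generators. We first find such an $N$ with $r+2$ generators. Let $M'=M\times\mathbb Z/(k+1)$, where the cyclic group is ordered by equality. This monoid has $r+1$ generators. Define an order-preserving map $\varphi:M'\to S$ by $\varphi(m,0)=1$ and $\varphi(m,j)=\varphi_j(m)$ for $1\le j\le k$.

As a quasi-ordering, let $N$ be the disjoint union of $M'$ and $M'\times S\times M'$. This gives (3). Extend the product of $M'$ in the manner of a Rees matrix semigroup:
\begin{gather*}
m\,(x,s,y)=(mx,s,y),\qquad (x,s,y)\,m=(x,s,ym),\\
(x,s,y)(x',s',y')=(x,\;s\,\varphi(yx')\,s',\;y').
\end{gather*}
This product is associative, and it is compatible with the order because $\varphi$ is order-preserving. For $c=(1,1,1)$ we have
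\[
x\,c\,m_1\,c\cdots m_t\,c\,y=(x,\;\varphi(m_1)\cdots\varphi(m_t),\;y),
\]
so $M'$ and $c$ generate $N$. Since $\varphi(1)=1$, the map $s\mapsto(1,s,1)$ is an embedding. For (2), send $(x,s,y)$ to $s$, and send all of $M'$ to $1$.

Now apply this construction again, with the trivial monoid in place of $M$ and with $N$ in place of $S$. Take the constant maps onto the generators of $N$. This time $r=0$, so the new monoid has two generators. Properties (1)--(3) follow by composition.
\end{proof}

\section{Embedding countable WQOs in two-generated monoids}\label{sec:embed}

By \emph{well partially ordered} we mean ordered by an antisymmetric \wqo.

\begin{theorem}\label{thm:embed}
Every countable well partially ordered semigroup embeds in a two-generated well partially ordered monoid.
\end{theorem}

The main step is to find an order-reflecting map, ignoring the product. We do so by induction on lower-closed sets, and the induction must merge countably many monotone \wqo s into one. We index them by a variant of Rado's ordering~\cite{Rado}, which carries a compatible product.

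\begin{example}\label{ex:rado}
Let $R$ be the set of pairs of integers $(n,k)$ with $n\ge1$ and $k\ge0$. Put
\begin{gather*}
(n,k)(n',k')=(n+n',\ \min(k,k')),\\
(n,k)\le(n',k')\ :\iff\ (n=n'\text{ and }k\le k')\ \text{ or }\ \max(n,k)<n'.
\end{gather*}
The relation is a partial ordering, and multiplication by a fixed pair preserves each of its two clauses. It is a \wqo. Indeed, if the first coordinates of a sequence are unbounded, then its first term is below a later one; otherwise infinitely many terms have the same first coordinate.

The image of the order-preserving map $k\mapsto(1,k)$ generates $R^1$. By Lemma~\ref{lem:gen} with $M=(\omega,+,\le)$, there are a finitely generated \wqo\ monoid $M_R$ and an order-preserving surjection $\pi:M_R\to R^1$.
\end{example}

\begin{definition}\label{def:T}
Let $\le_1,\le_2,\ldots$ be monotone \wqo s of $\Sigma^*$. Let $T$ consist of the triples $(w,n,k)$ with $w\in\Sigma^*$ and $(n,k)\in R$, together with symbols $0_n$ for $n\ge1$. Both $(w,n,k)$ and $0_n$ have \emph{level} $n$, and $\lev x$ denotes the level of $x$. Put
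\[
(w,n,k)(w',n,k')=(ww',\ n,\ \min(k,k')).
\]
In all other cases, put $xy=0_{\max(\lev x,\,\lev y)}$. Let $x\le y$ if one of the following holds:
\begin{enumerate}
\item[(T1)] $x=0_n$ and $\lev y\ge n$;
\item[(T2)] $x=(w,n,k)$ and $y=(w',n,k')$, with $w\le_n w'$ and $k\le k'$;
\item[(T3)] $x=(w,n,k)$ and $\lev y>\max(n,k)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:T}
$T$ is an ordered semigroup, and $T^1$ embeds in a two-generated \wqo\ monoid.
\end{lemma}

\begin{proof}
A product of three triples of one level does not depend on the bracketing. Any other product of three elements is $0_n$, where $n$ is the largest of their levels. So the product is associative.

The relation $\le$ is reflexive, and $x\le y$ implies $\lev x\le\lev y$. Let $x\le y\le z$. If $x\le y$ holds by (T1) or (T3), then $x\le z$ holds by the same clause. If $x\le y$ holds by (T2), then $x\le z$ holds by the clause that gives $y\le z$. So $\le$ is transitive.

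Let $x\le y$ and $t\in T$. If $tx$ is some $0_n$, then $tx\le ty$ by (T1). Otherwise $t$ and $x$ are triples of one level. Then $tx$ has the level of $x$, and its third coordinate is at most that of $x$. So if $x\le y$ holds by (T3), then $tx\le ty$ holds by (T3). If $x\le y$ holds by (T2), then so does $tx\le ty$, since $\le_n$ is monotone. Right multiplication is symmetric.

Consider an infinite sequence in $T$. If its levels are unbounded, its first term is below a later term. Otherwise some $0_n$ is repeated, or infinitely many terms are triples of one level $n$. In the last case (T2) applies to two of them in order, because $\le_n$ is a \wqo. So $T$ and $T^1$ are \wqo s.

For $c\in\{\varepsilon,a,b\}$, where $\varepsilon$ is the empty word, define $\psi_c:R^1\to T^1$ by $\psi_c(1)=1$ and $\psi_c(n,k)=(c,n,k)$. These maps are order-preserving. Their images and $0_1$ generate $T^1$. Apply Lemma~\ref{lem:gen} to $M_R$, with the three maps $\psi_c\circ\pi$ and the constant map $0_1$.
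\end{proof}

\begin{lemma}\label{lem:reflect}
For every countable \wqo\ $Q$, there are a monotone \wqo\ $\le$ of $\Sigma^*$ and an order-reflecting map $Q\to(\Sigma^*,\le)$.
\end{lemma}

\begin{proof}
The lower-closed subsets $D$ of $Q$ are well-founded under inclusion. We prove the assertion for each $D$ by induction. It is trivial for $D=\emptyset$. Otherwise enumerate $D$ as $q_1,q_2,\ldots$, allowing repetitions, and put
\[
D_n:=\{x\in D\;;\;q_n\not\le x\}.
\]
Each $D_n$ is a proper lower-closed subset of $D$. So there are a monotone \wqo\ $\le_n$ and an order-reflecting map $g_n:D_n\to(\Sigma^*,\le_n)$. Form $T$ from these orderings. By Lemma~\ref{lem:T} and a pullback, it suffices to find an order-reflecting map $g:D\to T^1$.

If $x$ lies in no $D_n$, put $g(x)=1$. Otherwise let $n(x)$ be the least $n$ with $x\in D_n$, choose $k(x)$ with $x=q_{k(x)}$, and put
\[
g(x):=\bigl(g_{n(x)}(x),\ n(x),\ k(x)\bigr).
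\]
Suppose $g(x)\le g(y)$. If $g(y)=1$, then $y$ is above every element of $D$, and so $x\le y$. Otherwise both values are triples. Under (T2), we have $x\le y$ because $g_{n(x)}$ is order-reflecting. Under (T3), we have $k(x)<n(y)$. Hence $y\notin D_{k(x)}$, which means $x=q_{k(x)}\le y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
After adjoining an identity, we may assume that the given semigroup $S$ is a monoid. Take $g:S\to(\Sigma^*,\le)$ from Lemma~\ref{lem:reflect}. It is injective, because the order of $S$ is antisymmetric. Replace $\le$ by its intersection with the length ordering $|u|\le|v|$. It remains a monotone \wqo, and $g$ remains order-reflecting. Now each word has only finitely many words below it.

Write $\dn F$ for the lower closure of $F\subseteq S$. The sets $\dn F$ with $F$ finite form an ordered monoid under inclusion and the product $\dn F\cdot\dn G=\dn(FG)$. This monoid is a \wqo\ by Higman's theorem~\cite{Hi}. The map
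\[
\varphi(u):=\dn\{x\in S\;;\;g(x)\le u\}
\]
sends $\Sigma^*$ into it and is order-preserving. Let $H$ be the submonoid generated by the image of $\varphi$. Since $g$ is order-reflecting, $\varphi(g(x))=\dn\{x\}$. So $x\mapsto\dn\{x\}$ embeds $S$ in $H$.

By Lemma~\ref{lem:gen}, $H$ embeds in a two-generated \wqo\ monoid $N$. Finally, factor $N$ by the congruence $x\le y\le x$. This identifies no two elements of $S$.
\end{proof}

\begin{corollary}\label{cor:universal}
\begin{enumerate}
\item For every countable \wqo\ $Q$, there are a monotone \wqo\ of $\Sigma^*$ and words $w_q$ $(q\in Q)$ such that $w_p\le w_q\iff p\le q$.
\item For every countable ordinal $\xi$, there is a lattice $\LL$ of regular languages over $\Sigma$, closed under quotients, which is an \fess\ with $\dim\LL\ge\xi$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) Identify the equivalent elements of $Q$, and give the result the product $pq=p$. Apply Theorem~\ref{thm:embed} and take the pullback.

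(2) Apply (1) to $Q=\xi$ and put $\LL=\upsets(\le)$. The maximal order type of $\le$ is at least $\xi$. Now use Proposition~\ref{prop:ehr} and (i) of the introduction.
\end{proof}

Two letters are necessary. A monotone \wqo\ of $\{a\}^*$ satisfies $a^p\le a^{p+q}$ for some $p\ge0$ and $q\ge1$. So it is the union of a finite set and $q$ increasing sequences. Hence it is a \bqo, with maximal order type less than $\omega^2$.

\section{Monotone orderings between WQOs and BQOs}\label{sec:hier}

Corollary~\ref{cor:universal} already gives monotone \wqo s that are not \bqo s. Its construction passes through Rado's ordering, however, and so cannot keep a high level of the hierarchy. We now attain every level.

\begin{theorem}\label{thm:hier}
For every countable ordinal $\gamma\ge2$, there is a monotone quasi-ordering of $\Sigma^*$ that is a $\beta$-\wqo\ for all $\beta<\omega^\gamma$, but is not an $\omega^\gamma$-\wqo.
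\end{theorem}

In view of Lemma~\ref{lem:gen}, we may work over an infinite alphabet, provided that the alphabet is an order-preserving image of a finitely generated \bqo\ monoid. We first prepare a way of bounding $\ot(B)$ from below.

\subsection{Ranks of functions on a barrier}

We use ultrafilter trees, a standard tool of Ramsey theory~\cite[Ch.~7]{To}. Fix a barrier $B$ with base $A$, and a nonprincipal ultrafilter $\UU$ on $A$. ``For most $n$'' means for all $n$ in some member of $\UU$.

A \emph{large tree} is a nonempty prefix-closed set of finite subsets of $A$ which, whenever it contains $s$, contains $s\cup\{n\}$ for most $n$. A statement $\Phi(X)$ holds \emph{almost everywhere} (a.e.) if it holds for all infinite branches $X$ of some large tree. A finite intersection of large trees is large, and a large tree has an infinite branch. So finitely many statements that hold a.e.\ hold together a.e., and in particular for some $X$. Splitting a tree at its root, or joining trees at a root, shows that
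\begin{equation}\label{eq:fubini}
\Phi(X)\text{ a.e.}\iff\text{for most $n$, }\ \Phi(\{n\}\cup X)\text{ a.e.}
\end{equation}
On the right we may assume $n<\min X$, since this holds a.e. It follows that $\Phi(X^-)$ holds a.e.\ if and only if $\Phi(X)$ does.

Consider functions $z:[A']^\omega\to\omega$, with $A'$ a final segment of $A$, such that each value $z(X)$ is determined by a finite prefix of $X$. We call them \emph{continuous}. For $n\in A'$, the \emph{section} $z_n$ is the continuous function $X\mapsto z(\{n\}\cup X)$, defined for $\min X>n$. We also put $z^-(X):=z(X^-)$.

By continuity, there is no infinite sequence of nonconstant functions in which each is a section of the one before. So we may use induction and recursion on sections. By such an induction and \eqref{eq:fubini}, \emph{a continuous function with finite range is a.e.\ constant}.

\begin{definition}
If a continuous function $z$ is a.e.\ constant, put $\rk z=0$. Otherwise let $\rk z$ be the least ordinal $\rho$ such that $\rk z_n<\rho$ for most $n$.
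\end{definition}

\begin{lemma}\label{lem:rank}
Let $y$ and $z$ be continuous.
\begin{enumerate}
\item If $y\le z$ a.e., then $\rk y\le\rk z$.
\item If $\rk z>0$, then $\rk z^-=\rk z+1$.
\item If $\rk z=0$, then $z=z^-$ a.e. If $\rk z>0$, then $c<z<z^-$ a.e.\ for each $c\in\omega$.
\item If $z$ is given by a function $B\to\omega$, then $\ot(B)\ge\omega^{\rk z}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We use induction on sections of $z$. If $z=c$ a.e., then $y$ agrees a.e.\ with $\min(y,c)$, which has finite range. So $\rk y=0$. Otherwise \eqref{eq:fubini} and the induction hypothesis give $\rk y_n\le\rk z_n<\rk z$ for most $n$.

(2) The function $z^-$ is not a.e.\ constant. Each of its sections agrees a.e.\ with $z$, and so has rank $\rk z$ by (1).

(3) If $z=c$ a.e., then $z^-=c$ a.e. Let $\rk z>0$. By (1) and (2), neither $z\le c$ nor $z^-\le z$ holds a.e. The truth value of each is a.e.\ constant, so both fail a.e.

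(4) Let $s$ be a prefix of a member of $B$. Let $B_s$ be the set of members of $B$ with prefix $s$, and let $z_s$ be the iterated section along $s$. We prove $\ot(B_s)\ge\omega^{\rk z_s}$ by induction on sections. For rank $0$ it says that $B_s\ne\emptyset$.

For positive rank we have $s\notin B$. Then $B_s$ is the ordered sum of the nonempty sets $B_{s\cup\{n\}}$, where $n\in A$ lies above $s$. For each $\rho<\rk z_s$, infinitely many $n$ satisfy $\rk z_{s\cup\{n\}}\ge\rho$. Hence $\ot(B_s)\ge\omega^{\rho+1}$. Take the supremum over $\rho$.
\end{proof}

\subsection{An ordering of words of tuples}

Let $\mathbb P$ be the set of finite tuples $p=(p(0),\ldots,p(l-1))$ of nonnegative integers, and let $\lambda(p)=l$ be the length of $p$. Put $p\le p'$ if $\lambda(p)<\lambda(p')$, or if $\lambda(p)=\lambda(p')$ and $p(k)\le p'(k)$ for all $k<\lambda(p)$.

\begin{lemma}\label{lem:P}
Every function $g:B\to\mathbb P$ satisfies $g(X)\le g(X^-)$ a.e. Moreover, there is an order-preserving surjection onto $\mathbb P$ from a finitely generated \bqo\ monoid.
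\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rank}(3), either $\lambda(g(X))<\lambda(g(X^-))$ a.e., or $\lambda\circ g$ is a.e.\ equal to a constant $l$. In the second case, apply Lemma~\ref{lem:rank}(3) to each of the $l$ coordinates of $g$, read as $0$ where undefined. This proves the first assertion, and so $\mathbb P$ is a \bqo.

Under concatenation of tuples, $\mathbb P$ is an ordered monoid. It is generated by the image of the order-preserving map $n\mapsto(n)$. Apply Lemma~\ref{lem:gen} with $M=(\omega,+,\le)$.
\end{proof}

From now on we regard $\mathbb P$ only as an alphabet. A word $u\in\mathbb P^*$ has letters $u_1,\ldots,u_{|u|}$, each of which is a tuple. Fix a countable $\gamma\ge2$ and a surjection
\[
e:\omega\to\{\xi\;;\;2\le\xi\le\gamma\}.
\]

\begin{definition}
Let $u,v\in\mathbb P^*$. An integer $m$ with $0\le m\le|u|\le|v|$ is a \emph{witness} for $(u,v)$ if $u_i\le v_i$ for $1\le i\le m$, and one of the following holds:
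\begin{enumerate}
\item[(W0)] $m=|v|$;
\item[(W1)] $\lambda(u_i)<\lambda(v_i)$ for some $i\le m$;
\item[(W2)] $\lambda(u_{i+1})\le\lambda(u_i)$ for some $i<m$;
\item[(W3)] $u_j(k')<|v|$ for some $j\le m$ and $k'<\lambda(u_j)$;
\item[(W4)] $u_j(k')<v_i(k)$ for some $i,j\le m$, $k<\lambda(v_i)$ and $k'<\lambda(u_j)$ with $e(k)<e(k')$.
\end{enumerate}
We write $u\preceq v$ if $|u|\le|v|$ and $(u,v)$ has a witness.
\end{definition}

Clauses (W1) and (W2) will force a bad function to use every coordinate $k$. Clauses (W3) and (W4) will force coordinate $k$ to have rank at least $e(k)$.

\begin{lemma}\label{lem:mono}
The relation $\preceq$ is a monotone quasi-ordering of $\mathbb P^*$. The map that sends $p\in\mathbb P$ to the one-letter word $p$ is order-preserving.
\end{lemma}

\begin{proof}
Reflexivity and the last assertion follow from (W0). Let $m$ be a witness for $(u,v)$, and let $x,y\in\mathbb P^*$. If (W0) holds, then $|u|=|v|$, and $|xvy|$ is a witness for $(xuy,xvy)$. Otherwise $|x|+m$ is one. So $\preceq$ is monotone.

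For transitivity, let $m'$ be a witness for $(v,w)$. We show that $r=\min(m,m')$ is a witness for $(u,w)$. We have $u_i\le v_i\le w_i$ for $i\le r$. If $\lambda(u_i)<\lambda(w_i)$ for some $i\le r$, then (W1) holds. So assume that for each $i\le r$ the tuples $u_i,v_i,w_i$ have the same length. They then increase weakly in every coordinate.

If $m'\le m$, then $(v,w)$ satisfies (W0), (W2), (W3) or (W4) at $r$. Each of these remains true when $v$ is replaced by $u$. If $m<m'$, then $m<|v|$, and so $(u,v)$ satisfies (W2), (W3) or (W4) at $r$. Each of these remains true when $v$ is replaced by $w$.
\end{proof}

\begin{lemma}\label{lem:good}
If $f:B\to(\mathbb P^*,\preceq)$ is bad, then $\ot(B)\ge\omega^\gamma$.
\end{lemma}

\begin{proof}
Put $\ell(X)=|f(X)|$. Let $g_i(X)$ be the $i$-th letter of $f(X)$, or the empty tuple if there is none. Let $z_{i,k}(X)$ be the coordinate $k$ of $g_i(X)$, or $0$ if there is none. All these functions are given by functions on $B$.

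By Lemma~\ref{lem:P}, $g_i(X)\le g_i(X^-)$ a.e.\ for each $i$. If $\ell$ were a.e.\ equal to a constant $m$, then by (W0) $m$ would a.e.\ be a witness for $(f(X),f(X^-))$. As $f$ is bad, we conclude that $\rk\ell\ge1$.

By Lemma~\ref{lem:rank}(3), $m<\ell<\ell^-$ a.e.\ for each $m$. Since $f$ is bad, for each fixed $m$ all of (W1)--(W4) therefore fail a.e.\ for $(f(X),f(X^-))$.

By the failure of (W1) and Lemma~\ref{lem:rank}(3), each $\lambda\circ g_i$ is a.e.\ equal to a constant $\lambda_i$. By the failure of (W2), $\lambda_1<\lambda_2<\cdots$. For $k<\lambda_i$ and $k'<\lambda_j$, the failure of (W3) and (W4) gives
\[
\ell^-\le z_{j,k'}\ \text{ a.e.},\qquad\text{and}\qquad
z_{i,k}^-\le z_{j,k'}\ \text{ a.e.}\quad\text{if }e(k)<e(k').
\]
By Lemma~\ref{lem:rank}(1) and (2), all these $z_{j,k'}$ have rank at least $2$, and $e(k)<e(k')$ implies $\rk z_{i,k}<\rk z_{j,k'}$.

Every ordinal $\xi$ with $2\le\xi\le\gamma$ is $e(k)$ for some $k$, and every $k$ is less than some $\lambda_i$. So induction on $e(k')$ gives $\rk z_{j,k'}\ge e(k')$ whenever $k'<\lambda_j$. In particular, some $z_{j,k'}$ has rank at least $\gamma$. Apply Lemma~\ref{lem:rank}(4).
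\end{proof}

\begin{lemma}\label{lem:bad}
There are a barrier $B_\gamma$ with $\ot(B_\gamma)\le\omega^\gamma$ and a bad function $B_\gamma\to(\mathbb P^*,\preceq)$. For $\gamma=2$, the barrier consists of all two-element subsets of $\omega$.
\end{lemma}

\begin{proof}
Put $E_n=\{1\}\cup\{e(k)\;;\;k<n\}$. For $X\in[\omega]^\omega$, define positive integers $h_\eta(X)$ by $h_1(X)=1$ and
\[
h_\eta(X)=1+\max\{h_\xi(X^-)\;;\;\xi\in E_{\min X},\ \xi<\eta\}\qquad(2\le\eta\le\gamma).
\]
Let $s_\eta(X)$ be the prefix of $X$ of length $h_\eta(X)$, and let $y_\eta(X)$ be its last element. By definition,
\begin{equation}\label{eq:y}
y_\xi(X^-)\le y_\eta(X)\qquad\text{if }\xi\in E_{\min X}\text{ and }\xi<\eta.
\end{equation}
Two further properties follow by induction on $\eta$.
\begin{enumerate}
\item[(a)] If $s_\eta(X)$ is a prefix of $Y$, then $s_\eta(Y)=s_\eta(X)$. Indeed, $\min Y=\min X$, and each $s_\xi(X^-)$ occurring in the maximum is a prefix of $Y^-$.
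\item[(b)] If $Y\subseteq X$, then $h_\eta(X)\le h_\eta(Y)$. Indeed, $E_{\min X}\subseteq E_{\min Y}$ and $Y^-\subseteq X^-$.
\end{enumerate}

Put $B_\eta=\{s_\eta(X)\;;\;X\in[\omega]^\omega\}$. Suppose $s\subsetneq t$ both belong to $B_\eta$. Let $Z$ be the set of integers above $\max t$. By (a) and (b), $|t|=h_\eta(t\cup Z)\le h_\eta(s\cup Z)=|s|$, a contradiction. So $B_\eta$ is a barrier with base $\omega$. As $h_2=2$, the barrier $B_2$ is as stated.

We have $\ot(B_1)=\omega$. Let $\eta\ge2$, and consider the members of $B_\eta$ with minimum $n$. After deleting $n$, they lie in the union of the finitely many $B_\xi$ with $\xi\in E_n$ and $\xi<\eta$. By induction each of these has type at most $\omega^\xi<\omega^\eta$. Since $\omega^\eta$ is indecomposable, the members with minimum $n$ have type less than $\omega^\eta$. Summing over $n$ gives $\ot(B_\eta)\le\omega^\eta$.

Let $f(X)$ be the word of length $\min X$ whose $i$-th letter is
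\[
\bigl(y_{e(0)}(X),\ldots,y_{e(i-1)}(X)\bigr).
\]
For $k<\min X$, either $e(k)=\gamma$, or $h_{e(k)}(X)\le h_{e(k)}(X^-)<h_\gamma(X)$ by (b). So by (a), $f(X)$ depends only on $s_\gamma(X)$. Thus $f$ is a function on $B_\gamma$.

Let $u=f(X)$, $v=f(X^-)$ and $m\le|u|$. Clause (W0) fails because $|u|<|v|$. Clauses (W1) and (W2) fail because $\lambda(u_i)=\lambda(v_i)=i$. Clause (W3) fails because \eqref{eq:y} gives
\[
|v|=y_1(X^-)\le y_{e(k')}(X)=u_j(k').
\]
In (W4) we have $k<i\le m\le\min X$, and so $e(k)\in E_{\min X}$. Then \eqref{eq:y} gives
\[
v_i(k)=y_{e(k)}(X^-)\le y_{e(k')}(X)=u_j(k'),
\]
so (W4) fails too. Hence $f$ is bad.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hier}]
By Lemmas~\ref{lem:mono}--\ref{lem:bad}, $S=(\mathbb P^*,\preceq)$ is an ordered monoid that is a $\beta$-\wqo\ exactly for $\beta<\omega^\gamma$. The one-letter words generate $S$. By Lemmas~\ref{lem:P} and~\ref{lem:mono}, they are the image of a finitely generated \bqo\ monoid under an order-preserving map. By Lemma~\ref{lem:gen}, $S$ embeds in a two-generated ordered monoid that is a $\beta$-\wqo\ for all $\beta<\omega^\gamma$. Its pullback to $\Sigma^*$ is the required ordering.
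\end{proof}

We do not know whether Theorems~\ref{thm:embed} and~\ref{thm:hier} have the following common strengthening.

\begin{question}
Does every countable partial ordering that is a $\beta$-\wqo\ (a \bqo, resp.) occur inside a monotone $\beta$-\wqo\ (\bqo, resp.) of $\Sigma^*$?
\end{question}

\section{Better elasticity and the $\omega$-closure}\label{sec:omega}

\begin{theorem}\label{thm:omega}
In each of the following assertions, $\LL$ can be taken to be $\upsets(\le')$ for a monotone \wqo\ $\le'$ of $\Sigma^*$. It is thus a lattice of regular languages closed under quotients.
\begin{enumerate}
\item There is an \fess\ $\LL$ such that $\Omega(\LL)$ is not an \fess.
\item For every countable infinite indecomposable ordinal $\alpha$, there is $\LL$ such that $\qo(\LL)$ is a $\beta$-\wqo\ for all $\beta<\alpha\cdot\omega^2$, but $\qo(\Omega(\LL))$ is not an $\alpha$-\wqo.
\end{enumerate}
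\end{theorem}

The proof rests on the next lemma, by which one $\omega$-closure performs two powerset operations. In this section a \emph{family} is a nonempty set of nonempty finite subsets of $\Sigma^*$.

\begin{lemma}\label{lem:code}
Let $\le$ be a monotone quasi-ordering of $\Sigma^*$. There is a monotone quasi-ordering $\le'$ of $\Sigma^*$, which is a $\beta$-\wqo\ whenever $\le$ is, with the following property. There are a language $L_U\in\upsets(\le')$ for each $U\in\upsets(\le)$, and an infinite word $x_\FF$ for each family $\FF$, such that
\begin{equation}\label{eq:code}
x_\FF\in L_U^\omega\iff\exists F\in\FF.\ F\subseteq U.
\end{equation}
\end{lemma}

\begin{proof}
We first work over $\Gamma=\{a,b,c,d\}$. Let $\mu$ be a homomorphism from $\Gamma^*$ to a finite monoid that recognizes both $c\Sigma^*c$ and $d\,\Gamma^*d$. Let $\bar u$ be $u$ with the letters $c,d$ erased. Put $u\le_\Gamma v$ if $\mu(u)=\mu(v)$ and $\bar u\le\bar v$. This ordering is monotone, and it is a $\beta$-\wqo\ whenever $\le$ is. For $U\in\upsets(\le)$, the language
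\[
K_U:=cUc\ \cup\ d\,\Gamma^*d
\]
is upper-closed for $\le_\Gamma$.

List a family $\FF$ as $F_1,F_2,\ldots$, with every member repeated infinitely often. Let the block $v_i$ be the concatenation, in any order, of the words $cwc$ with $w\in F_i$. Put $y_\FF:=d\,v_1\,d\,v_2\,d\cdots$.

Suppose some $F\in\FF$ is contained in $U$. Choose infinitely many pairwise nonconsecutive indices $i\ge2$ with $F_i=F$. The chosen blocks are products of words of $cUc$. The segments before and between them belong to $d\,\Gamma^*d$. So $y_\FF\in K_U^\omega$.

Conversely, factor $y_\FF$ into words of $K_U$. The first factor begins with $d$, so it ends with the letter $d$ just before some block $v_i$. A factor that starts where one of the words $cwc$ of $v_i$ starts must lie in $cUc$, and so must equal $cwc$. Going through $v_i$ from left to right, we obtain $F_i\subseteq U$.

It remains to return to two letters. Let $h$ be a homomorphism that maps $\Gamma$ bijectively onto $\Sigma^2$. Put $L_U=h(K_U)$ and $x_\FF=h(y_\FF)$. Since $h$ is injective on infinite words, \eqref{eq:code} holds. For $q\in\{\varepsilon,a,b\}$ and $u\in\Sigma^*$, there is a unique factorization
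\[
qu=h(\tau_q(u))\,\delta_q(u),\qquad\tau_q(u)\in\Gamma^*,\quad\delta_q(u)\in\{\varepsilon,a,b\}.
\]
Put $u\le'v$ if $\delta_q(u)=\delta_q(v)$ and $\tau_q(u)\le_\Gamma\tau_q(v)$ for all three $q$. This ordering is monotone, because
\[
\tau_q(uv)=\tau_q(u)\,\tau_{\delta_q(u)}(v),\qquad\delta_q(uv)=\delta_{\delta_q(u)}(v).
\]
By Fact~\ref{fact:closure}, it is a $\beta$-\wqo\ whenever $\le_\Gamma$ is. Finally, the language
$L_U=\{u\;;\;\delta_\varepsilon(u)=\varepsilon,\ \tau_\varepsilon(u)\in K_U\}$
is upper-closed for $\le'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:omega}]
In both parts we take $\le$ from Theorem~\ref{thm:hier}, take $\le'$ from Lemma~\ref{lem:code}, and put $\LL=\upsets(\le')$. Then $\qo(\LL)$ is $\le'$, which is a $\beta$-\wqo\ for all $\beta<\omega^\gamma$. In particular, $\LL$ is an \fess.

(1) Take $\gamma=2$. The bad function of Lemma~\ref{lem:bad} gives words $f(i,j)\in\Sigma^*$ for $i<j$, such that $f(i,j)\not\le f(j,k)$ whenever $i<j<k$. Put
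\[
U_j:=\{w\;;\;\forall k>j.\ w\not\le f(j,k)\},\qquad
\FF_i:=\bigl\{\{f(i,k)\}\;;\;k>i\bigr\}.
\]
Each $U_j$ is upper-closed. It contains $f(i,j)$ for all $i<j$, and it contains no $f(j,k)$. By \eqref{eq:code},
\[
\{x_{\FF_0},\ldots,x_{\FF_{j-1}}\}\subseteq L_{U_j}^\omega\not\ni x_{\FF_j}\qquad(j\ge1).
\]
So $\Omega(\LL)$ is not an \fess.

(2) Take $\gamma$ with $\omega^\gamma=\alpha\cdot\omega^2$. Let $Q_1$ be the set of nonempty finite subsets of $(\Sigma^*,\le)$, ordered by $\smyth$. Let $Q_2$ be the set of nonempty subsets of $Q_1$, ordered by $\hoare$. By Fact~\ref{fact:closure}, deleting one element does not affect being a $\beta$-\wqo. So Proposition~\ref{prop:marcone} shows first that $Q_1$ is not an $\alpha\cdot\omega$-\wqo, and then that $Q_2$ is not an $\alpha$-\wqo.

By \eqref{eq:code} with $U=\Sigma^*$, every $x_\FF$ lies in $\bigcup\Omega(\LL)$. Suppose $x_\FF$ is below $x_{\FF'}$ in $\qo(\Omega(\LL))$. Let $F\in\FF$, and let $U$ be the upper closure of $F$. Then $x_\FF\in L_U^\omega$, and hence $x_{\FF'}\in L_U^\omega$. So some $F'\in\FF'$ is contained in $U$, that is, $F\smyth F'$. Thus $\FF\mapsto x_\FF$ is an order-reflecting map from $Q_2$ to $\qo(\Omega(\LL))$, and the latter is not an $\alpha$-\wqo.
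\end{proof}

Assertion (2) matches Proposition~\ref{prop:akama}. The example in (1) is also extremal. Its quasi-ordering is a $\beta$-\wqo\ for all $\beta<\omega^2$, whereas $\Omega(\LL)$ is an \fess\ as soon as $\qo(\LL)$ is an $\omega^2$-\wqo. Indeed, suppose $L_1^\omega,L_2^\omega,\ldots$ witness infinite elasticity. Then $L_i\not\supseteq L_j$ for $i<j$. On upper-closed sets $\supseteq$ coincides with $\smyth$, so this contradicts Proposition~\ref{prop:marcone} for $\alpha=\omega$.

Finally, the class in (1) is an \fess\ closed under unions, and its quasi-ordering is not an $\omega^2$-\wqo. Theorem~3 of \cite{Ak2}, read with Lemma~2 there, would exclude such a class. That implication does not hold as stated, as the upper-closed sets of Rado's ordering already show. We have not used it.

\end{document}
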